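# Intersections of mixed integer hulls and the two-facility arc set with capacity and minimum load constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many convex sets that share $k$ integer and $r$ continuous variables, every other variable being continuous and belonging to one set only. We show that the mixed integer hull of their intersection is obtained by convexifying $2^k(r+1)-k-r$ sets at a time and intersecting the results. No smaller number works in general, even for half-spaces. As an application, we give a complete linear description of the splittable flow arc set with two facility types, for all rational data in which the minimum loads do not exceed the capacities. The capacity and minimum load constraints interact through one family of inequalities, indexed by lattice parallelograms.

*Keywords:* Splittable flow arc set; Minimum load constraints; Mixed integer hull; Helly number; Parallelogram inequalities

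## 1. Introduction

Let $N=\{1,\dots,n\}$ be a set of clients with demands $a_i>0$, to be served by $k$ types of facilities. One unit of type $j$ has capacity $u_j$ and minimum load $\ell_j$, where $0<\ell_j\le u_j$. Given $0\le\ell_0\le u_0$, write $U(y)=u_0+uy$ and $L(y)=\ell_0+\ell y$. All these data are rational. The *$k$-facility splittable flow arc set* $X_{LC}$ consists of the solutions of

$$x(N)\le U(y), \tag{1}$$

$$x(N)\ge L(y), \tag{2}$$

$$0\le x\le a,\qquad y\in\mathbb Z^k_+, \tag{3}$$

where $x(S)=\sum_{i\in S}x_i$. Dropping (2) gives the capacity set $X_C$, and dropping (1) gives the load set $X_L$.

For $k=1$, the residual capacity inequalities describe $\operatorname{conv}(X_C)$ (Magnanti et al. [1], Atamtürk and Günlük [2]). Dash et al. [3] show that a facet of $\operatorname{conv}(X_C)$ has at most $2^k-k$ distinct nonzero coefficients on $x$, and at most one if $k=2$. They reduce the latter case to sets described by Agra and Constantino [4]. Wolsey and Yaman [5] treat the one-sided sets with divisible coefficients.

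Yaman [6] imposes both constraints and proves that

$$\operatorname{conv}(X_{LC})=\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L) \tag{4}$$

when $k=1$, and also when $k=2$, $u_1=\ell_1=1$ and all data are integers. Her tool is an intersection theorem for two opposite constraints, common side constraints and one integer variable. She leaves open the two-facility hull with fractional data and the validity of (4) with more integer variables. Gupte [7] proves a similar identity for superincreasing knapsacks.

Identity (4) says that constraints may be convexified one at a time. We ask *how many sets must be convexified together* before intersecting the hulls becomes exact.

If the sets share $k\ge1$ integer and $r\ge0$ continuous variables, and their remaining variables are continuous and private, we prove that the answer is exactly

$$h(k,r)=2^k(r+1)-k-r.$$

This is the Helly number of $\mathbb R^r\times\mathbb Z^k$ minus its dimension. The equality $h(1,1)=2$ explains the intersection theorem of [6] and shows what replaces its sign condition. The equality $h(2,0)=2$ leads to a complete description of $\operatorname{conv}(X_{LC})$ for $k=2$. This settles the first question of [6], and an example answers the second negatively.

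The closest earlier results that we know are the following. The Helly number of $\mathbb R^r\times\mathbb Z^k$ is $2^k(r+1)$ (Doignon [8] for $r=0$; Hoffman [9], Averkov and Weismantel [10]). Without private variables, it follows that each valid inequality is implied by $2^k(r+1)$ of the sets. That argument does not cover private variables, since one inequality may then involve every set. For half-spaces and $k=1$, the bound $r+1$ follows from the results of Cook et al. [11] and Andersen et al. [12] on split cuts. The number $2^k-k$ in [3] is $h(k,0)$, and the idea of counting affinely independent points on a facet comes from that work. Lattice parallelograms also appear in the theory of two-row cuts [13].

Section 2 contains the general theorem, its sharpness, and an explicit form for two integer variables. Section 3 applies these results to the sets of [6], and Section 4 lists two remaining questions.

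## 2. Intersection of mixed integer sets with several integer variables

Let $G\subseteq\mathbb R^d$ be a set that affinely spans $\mathbb R^d$ and meets every bounded closed box in a finite union of polytopes. Assume that $G$ has *Helly number at most $H$*. This means that finitely many convex sets have a common point in $G$ whenever every $H$ or fewer of them do. The facets of a simplex with vertices in $G$ show that $H\ge d+1$. For $G=\mathbb R^r\times\mathbb Z^k$ we may take $H=2^k(r+1)$ [9,10]. Intersecting the convex sets with the orthant shows that $H=2^k$ works for $G=\mathbb Z^k_+$.

Let $M$ be a nonempty finite set, and let $f_t:\mathbb R^d\to\mathbb R$, $t\in M$, be convex functions with finitely many affine pieces. Let $B$ be a box such that $D=G\cap B$ affinely spans $\mathbb R^d$, and put

$$E=\operatorname{conv}\{(v,z)\in\mathbb R^M\times D: v_t\ge f_t(z)\text{ for all }t\in M\}.$$

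The set $D$ is a finite union of polytopes on which all $f_t$ are affine. Hence $E$ is a full-dimensional polyhedron with recession cone $\mathbb R^M_+\times\{0\}$.

Consider a facet defining inequality $\lambda v\ge\pi(z)$ of $E$, where $\lambda\ge0$ and $\pi$ is affine. Let $I$ be the support of $\lambda$. Call $z\in D$ *tight* if $\sum_t\lambda_tf_t(z)=\pi(z)$, and call $\hat z=((f_t(z))_{t\in I},z)$ the *lift* of $z$.

**Lemma 1.**

(a) *There are $|I|+d$ tight points with affinely independent lifts.*

(b) *If $z\in G$ is a convex combination $\sum_i\mu_iz^i$ of tight points, then $z$ is tight and $\hat z=\sum_i\mu_i\hat z^i$.*

(c) $|I|\le H-d$.

**Proof.** The facet has dimension $|M|+d-1$. It is the convex hull of points $(v,z)$ with $z$ tight and $v_t=f_t(z)$ for $t\in I$. Deleting the coordinates $v_t$, $t\notin I$, leaves a set of dimension at least $|I|+d-1$. This gives (a).

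In (b) we have $z\in D$, so

$$\pi(z)\le\sum_{t\in I}\lambda_tf_t(z)\le\sum_{t\in I}\lambda_t\sum_i\mu_if_t(z^i)=\pi(z).$$

Thus $z$ is tight, and the convexity inequality is an equality for each $t\in I$.

For (c), take the points $z^i$ of (a) and suppose that there are more than $H$ of them. Any $H$ of the sets $\operatorname{conv}\{z^j:j\ne i\}$ share one of these points, so all of the sets share a point $z\in G$. By (b), $\hat z$ lies in every facet of the simplex with vertices $\hat z^i$, which is impossible. $\square$

Now let $C^t\subseteq\mathbb R^{n_t}\times\mathbb R^d$, $t\in M$, be arbitrary convex sets, where $n_t\ge0$. The variables $w^t\in\mathbb R^{n_t}$ are private to $C^t$, and $z\in\mathbb R^d$ is shared. With $w=(w^t)_{t\in M}$, define for $I\subseteq M$

$$X^I=\{(w,z):z\in G,\ (w^t,z)\in C^t\text{ for all }t\in I\}.$$

**Theorem 1.** *Under the above assumptions on $G$,*

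$$\operatorname{conv}(X^M)=\bigcap_{I\subseteq M,\ |I|\le H-d}\operatorname{conv}(X^I).$$

*In particular, subfamilies of at most $h(k,r)$ sets suffice for $G=\mathbb R^r\times\mathbb Z^k$.*

**Proof.** The inclusion $\subseteq$ is clear. Let $(\bar w,\bar z)$ belong to the right-hand side. For each $I$ with $|I|\le H-d$, choose finitely many points of $X^I$ whose convex hull contains $(\bar w,\bar z)$. Replace $C^t$ by the convex hull of the components $(w^t,z)$ of the points chosen for the sets $I\ni t$. This can only shrink $X^M$, and $(\bar w,\bar z)$ stays in the right-hand side. So we may assume that each $C^t$ is a nonempty polytope. Choose a box $B$ that contains their projections on $\mathbb R^d$ and for which $D=G\cap B$ affinely spans $\mathbb R^d$.

Suppose that $(\bar w,\bar z)\notin\operatorname{conv}(X^M)$. Since $X^M$ is compact, there are vectors $c^t$ and an affine function $\pi_0$ such that

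$$\sum_tc^tw^t>\pi_0(z)\ \text{ on }X^M,\qquad \sum_tc^t\bar w^t<\pi_0(\bar z).$$

If $X^M$ is empty, take $c^t=0$ and $\pi_0=1$. For $\kappa>0$, define the piecewise affine convex functions

$$f_t(z)=\min\{c^tw^t+\kappa\|z-z'\|_1:(w^t,z')\in C^t\}.$$

For large $\kappa$ we have $\sum_tf_t>\pi_0$ on $D$. Otherwise, take violating points of $D$ and corresponding minimizers as $\kappa\to\infty$. The distances $\|z-z'\|_1$ are $O(1/\kappa)$, so an accumulation point gives $(w,z)\in X^M$ with $\sum_tc^tw^t\le\pi_0(z)$, a contradiction.

Fix such a $\kappa$ and put $\bar v_t=c^t\bar w^t$. Then $(\bar v,\bar z)\notin E$, so this point violates a facet defining inequality $\lambda v\ge\pi(z)$ of $E$. By Lemma 1, the support of $\lambda$ lies in a set $I$ with $1\le|I|\le H-d$. Every $(w,z)\in X^I$ has $z\in D$ and $c^tw^t\ge f_t(z)$ for $t\in I$. Hence $\sum_{t\in I}\lambda_tc^tw^t\ge\pi(z)$ is valid for $X^I$. It is violated by $(\bar w,\bar z)\in\operatorname{conv}(X^I)$, a contradiction. $\square$

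The bound is attained even without private variables.

**Theorem 2.** *For all $k\ge1$ and $r\ge0$, there is a finite system of linear inequalities over $\mathbb R^r\times\mathbb Z^k$ whose mixed integer hull is strictly contained in the intersection of the mixed integer hulls of its subsystems with fewer than $h(k,r)$ inequalities.*

**Proof.** Put $d=r+k$ and $h=h(k,r)$. It is enough to find a system and an inequality $\pi\le0$, valid for its mixed integer solutions, with two properties.

- There are affinely independent mixed integer solutions $p^1,\dots,p^d$ with $\pi=0$.
- There are mixed integer points $q^1,\dots,q^h$ with $\pi>0$, each violating exactly one inequality of the system, and no two violating the same one.

Indeed, every subsystem with fewer than $h$ inequalities is then satisfied by some $q^t$. A point with $\pi>0$ that is close enough to the centroid of the $p^i$ lies in all the simplices $\operatorname{conv}\{p^1,\dots,p^d,q^t\}$, and hence in the hulls of all these subsystems.

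Suppose first that $r\ge1$. For $z\in\{0,1\}^k$, let $|z|=\sum_jz_j$ and $\delta_z(y)=\sum_{j:z_j=0}y_j+\sum_{j:z_j=1}(1-y_j)$. Put $\kappa=r+1$, and take the bounds $0\le y\le\mathbf 1$ together with

$$
\begin{aligned}
&\mathbf 1x\le\kappa\delta_z(y) &&\text{for }z=0,\\
&x_i\le\kappa\delta_z(y)\quad(1\le i\le r)&&\text{for }|z|=1,\\
&x_i\le1+\kappa\delta_z(y)\quad(1\le i\le r),\qquad \mathbf 1x\ge\kappa(1-\delta_z(y))&&\text{for }|z|\ge2.
\end{aligned}
$$

There are $1+kr+(2^k-k-1)(r+1)=h$ displayed inequalities. No mixed integer solution has $|y|\ge2$, so $\mathbf 1x\le0$ is valid. A point with $y$ binary, all $x_i\le2$ and $0\le\mathbf 1x\le\kappa$ satisfies every displayed inequality with $z\ne y$. We may therefore take as the $p^i$ the points $(0,0)$, $(0,e_j)$ for $1\le j\le k$, and $(e_1-e_i,0)$ for $2\le i\le r$. As the $q^t$ we take $(e_1,0)$, the points $(e_i,z)$ with $|z|=1$, and the points $(\mathbf 1+e_i,z)$ and $(\mathbf 1,z)$ with $|z|\ge2$.

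For $r=0$, we construct a full-dimensional polytope $P_k\subseteq\mathbb R^k$ whose integer points are exactly its $2^k$ vertices and which has a facet $F_k$ with $k$ vertices. Start with $P_1=[0,1]$. Given $P_k$, let $c$ be an outer normal of $F_k$. Choose a basis of $\mathbb Z^k$ with no vector orthogonal to $c$. One is obtained from any basis by adding a nonorthogonal member to the orthogonal ones. Let $R$ be the parallelepiped spanned by this basis, and put

$$P_{k+1}=\operatorname{conv}\big((P_k\times\{0\})\cup(R\times\{1\})\big).$$

Its integer points are its $2^{k+1}$ vertices. As $c$ has a unique maximizer on $R$, a pyramid over $F_k\times\{0\}$ is a facet of $P_{k+1}$, and it has $k+1$ vertices.

Now take the facet inequalities of $P_k$. For each of the $2^k-k$ vertices outside $F_k$, add an inequality that cuts off this vertex and no other. The vertices of $F_k$ serve as the $p^i$, and the others as the $q^t$. $\square$

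When only two integer variables are shared, pairs of sets suffice. We now determine what a pair of epigraphs contributes. For functions $f_t$ as in Lemma 1, put

$$W^I=\{(v,y)\in\mathbb R^M\times G:v_t\ge f_t(y)\text{ for all }t\in I\}.$$

A *cell* is a set $\Pi=\{z,z+p,z+q,z+p+q\}$ with $z,p,q\in\mathbb Z^2$ and $|\det(p,q)|=1$. For a function $f$ on $\mathbb R^2$, let $f^\Pi$ be the affine function that agrees with $f$ at $z$, $z+p$ and $z+q$, and let

$$\Delta f=f(z)+f(z+p+q)-f(z+p)-f(z+q).$$

If $(\Delta f_s)(\Delta f_t)<0$, the *parallelogram inequality* of $s$, $t$ and $\Pi$ is

$$\frac{v_s-f_s^\Pi(y)}{|\Delta f_s|}+\frac{v_t-f_t^\Pi(y)}{|\Delta f_t|}\ge0. \tag{5}$$

It holds with equality at the four affinely independent points $(f_s(y),f_t(y),y)$, $y\in\Pi$. In particular, it does not depend on which point of $\Pi$ is called $z$.

**Theorem 3.** *Let $G=\mathbb Z^2$ or $G=\mathbb Z^2_+$. Then $\operatorname{conv}(W^M)$ consists of the points of $\bigcap_t\operatorname{conv}(W^{\{t\}})$ that satisfy all parallelogram inequalities of cells contained in $G$.*

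**Proof.** We first show that (5) is valid. Substituting $v_s=f_s(y)$ and $v_t=f_t(y)$ in its left-hand side gives a convex function $\Phi$ that vanishes on $\Pi$. Let $y$ be an integer point. After an affine unimodular transformation, we may assume that $\Pi=\{0,1\}^2$ and $y_1,y_2\ge1$. Then

$$(1,1)=\frac{y+(y_2-1)(1,0)+(y_1-1)(0,1)}{y_1+y_2-1}$$

is a convex combination, and hence $\Phi(y)\ge0$.

Conversely, let $(\bar v,\bar y)$ lie in every $\operatorname{conv}(W^{\{t\}})$ but not in $\operatorname{conv}(W^M)$. For each $t$, write it as a convex combination of points of $W^{\{t\}}$. Choose $B$ so that $D$ spans the plane and contains every $y$ used. Then $(\bar v,\bar y)$ violates a facet defining inequality of $E$. The choice of $B$ excludes $|I|\le1$, so Lemma 1(c) gives $I=\{s,t\}$.

Among the quadruples of tight points with affinely independent lifts, choose one whose convex hull $Q$ contains the fewest integer points. By Lemma 1(b), none of the four points is a convex combination of the others, so $Q$ is a quadrilateral. If $Q$ contained a fifth integer point, Lemma 1(b) would allow us to exchange it for a vertex that has positive weight in its representation. This would contradict the choice of $Q$.

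Thus any three vertices of $Q$ span a triangle of area $1/2$. If three consecutive vertices are $z+p$, $z$ and $z+q$, then $|\det(p,q)|=1$. The fourth is $z+\xi p+\eta q$ with $\xi,\eta>0$, and the areas force $\xi=\eta=1$. So the four points form a cell.

Tightness gives $\lambda_s\Delta f_s+\lambda_t\Delta f_t=0$. The two terms are nonzero because the lifts are affinely independent. The violated inequality is therefore a positive multiple of (5). $\square$

## 3. Applications

### 3.1. Two opposite constraints with a single integer variable

Let $K\subseteq\mathbb R^n\times\mathbb R$ be any convex set. Let $X_1$ and $X_2$ be the sets of points $(x,y)\in K$ with $y\in\mathbb Z$ that satisfy, respectively,

$$gx+\bar g_1y\le b_1\qquad\text{and}\qquad -gx+\bar g_2y\le b_2.$$

Let $J=\operatorname{conv}\{y\in\mathbb Z:(\bar g_1+\bar g_2)y\le b_1+b_2\}$.

**Corollary 1.** $\operatorname{conv}(X_1\cap X_2)=\operatorname{conv}(X_1)\cap\operatorname{conv}(X_2)\cap\{(x,y):y\in J\}$.

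**Proof.** Introduce $s=gx$, and regard $(s,y)$ as shared and $x$ as private. We have three convex sets: $\{(x,s,y):(x,y)\in K,\ s=gx\}$ and two half-planes in $(s,y)$. Since $h(1,1)=2$, it suffices to intersect the hulls of the three pairs. Two of them give $\operatorname{conv}(X_1)$ and $\operatorname{conv}(X_2)$.

The third is described by the two half-planes and $y\in J$. Indeed, a point satisfying these conditions has $s=\theta(b_1-\bar g_1y)+(1-\theta)(\bar g_2y-b_2)$ for some $\theta\in[0,1]$. The same formula at $\lfloor y\rfloor$ and $\lceil y\rceil$ gives feasible points whose convex hull contains it. $\square$

If $y\ge0$ on $K$ and $(\bar g_1+\bar g_2)(b_1+b_2)\le0$, the condition $y\in J$ is redundant. For a rational polyhedron $K$, this is Theorem 1 of [6].

### 3.2. The multi-facility splittable flow arc set

Constraints (1) and (2) share continuous variables, but the hull of $X_{LC}$ can be analyzed through sets that share only $y$. Write $b^+=\max\{b,0\}$. For $S,T\subseteq N$, define the *capacity row* of $S$ and the *load row* of $T$ as

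$$a(S)-x(S)\ge(a(S)-U(y))^+, \tag{6}$$

$$x(T)\ge(L(y)-a(N\setminus T))^+. \tag{7}$$

They are valid for $X_C$ and $X_L$, respectively. We write each row as

$$v_t(x)\ge f_t(y)=(b_t-\alpha_ty)^+,$$

where $\alpha_t=u$ in (6) and $\alpha_t=-\ell$ in (7).

For $c\in\mathbb R^n$, let $M_c$ consist of the capacity rows of the sets $\{i:c_i\ge\theta\}$ and the load rows of the sets $\{i:c_i\le-\theta\}$, over all $\theta>0$. These sets form two chains, both containing $\emptyset$. Each set in one chain is disjoint from each set in the other.

**Lemma 2.** *Let $c\in\mathbb R^n$, and take $G=\mathbb Z^k_+$ and $M=M_c$.*

(a) *For each $y\in G$ with $L(y)\le a(N)$, there is a point $(x^y,y)\in X_{LC}$ that satisfies all rows of $M_c$ with equality.*

(b) *If $(v(\bar x),\bar y)\in\operatorname{conv}(W^{M_c})$, then $(\bar x,\bar y)$ satisfies every inequality $cx\le\pi(y)$, with $\pi$ affine, that is valid for $X_{LC}$.*

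**Proof.** Let $\sigma=a(\{i:c_i>0\})$, and let $\tau$ be the point of $[L(y),U(y)]$ nearest to $\sigma$. Then $0\le\tau\le a(N)$. Obtain $x^y$ by filling the demands in nonincreasing order of $c_i$ until the total is $\tau$. For the sets $S$ and $T$ of $M_c$ we have $a(S)\le\sigma\le a(N\setminus T)$, and hence

$$a(S)-x^y(S)=(a(S)-\tau)^+=(a(S)-U(y))^+,$$

$$x^y(T)=(\tau-a(N\setminus T))^+=(L(y)-a(N\setminus T))^+.$$

This proves (a).

In (b), there is a convex combination $\bar y=\sum_y\mu_yy$ of points of $G$ such that $v_t(\bar x)\ge\sum_y\mu_yf_t(y)$ for all $t\in M_c$. The load row of $\emptyset$ forces $L(y)\le a(N)$ whenever $\mu_y>0$. Decomposing $c$ along its level sets gives $cx=c_0-\sum_{t\in M_c}\lambda_tv_t(x)$ for a constant $c_0$ and some $\lambda\ge0$. By (a),

$$c\bar x\le\sum_y\mu_y\,cx^y\le\sum_y\mu_y\pi(y)=\pi(\bar y).\qquad\square$$

The bound of [3] therefore remains true in the presence of minimum loads.

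**Corollary 2.** *The set $\operatorname{conv}(X_{LC})$ is described by inequalities with at most $2^k-k$ distinct nonzero coefficients on $x$.*

**Proof.** A point $(\bar x,\bar y)$ outside the polytope $\operatorname{conv}(X_{LC})$ violates a valid inequality $cx\le\pi(y)$. By Lemma 2 and Theorem 1, $(v(\bar x),\bar y)\notin\operatorname{conv}(W^I)$ for some $I\subseteq M_c$ with $|I|\le2^k-k$. The mixed integer hull of a rational polyhedron is a polyhedron [14], so the point violates an inequality $\sum_{t\in I}\lambda_tv_t\ge\pi'(y)$ that is valid for $W^I$. Substituting $v_t=v_t(x)$ gives a violated inequality that is valid for $X_{LC}$. By the chain structure of $M_c$, it has at most $|I|$ distinct nonzero coefficients on $x$. $\square$

### 3.3. The two-facility splittable flow arc set

Let $k=2$. Besides (6) and (7), we use the two *sign rows* $0\ge(-y_j)^+$, for which $v_t=0$, $b_t=0$ and $\alpha_t=e_j$.

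For a row $t$, let $\gamma_t>0$ satisfy $\alpha_t\mathbb Z^2=\gamma_t\mathbb Z$. After a unimodular change of variables, $\alpha_ty/\gamma_t$ is one integer variable and the other is free. So the hull of the solutions $(v_t,y)\in\mathbb R\times\mathbb Z^2$ of this row alone is given by $v_t\ge0$, $v_t\ge b_t-\alpha_ty$ and the simple mixed integer rounding inequality (see [15])

$$v_t\ge\left(b_t-\gamma_t\left\lfloor\frac{b_t}{\gamma_t}\right\rfloor\right)\left(\left\lceil\frac{b_t}{\gamma_t}\right\rceil-\frac{\alpha_ty}{\gamma_t}\right). \tag{8}$$

For (6) and (7), these are residual capacity and residual load inequalities. From now on, (5) and (8) are read with $v_t=v_t(x)$.

Each pair of rows has finitely many parallelogram inequalities. To see this, scale $\alpha_s$ and $\alpha_t$ to integer vectors. By convexity, a nonzero $\Delta f_t$ has the sign of $(\alpha_tp)(\alpha_tq)$. Thus $(\Delta f_s)(\Delta f_t)<0$ implies

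$$|\alpha_sp|\,|\alpha_tq|+|\alpha_sq|\,|\alpha_tp|=|\det(\alpha_s,\alpha_t)|, \tag{9}$$

where all four factors are positive integers. Hence $\alpha_s$ and $\alpha_t$ are not parallel, and there are finitely many choices of $p$ and $q$. Both lines $\alpha_sy=b_s$ and $\alpha_ty=b_t$ must cross $\operatorname{conv}(\Pi)$, which leaves finitely many $z$. In particular, two capacity rows, or two load rows, have no parallelogram inequality.

**Theorem 4.** *Let $k=2$, and let the data be rational with $a>0$, $0\le\ell_0\le u_0$ and $0<\ell_j\le u_j$ for $j=1,2$.*

(a) *The set $\operatorname{conv}(X_{LC})$ is described by (1), (2), $0\le x\le a$, $y\ge0$, inequalities (8) for the capacity and load rows, and the parallelogram inequalities (5) for all pairs of capacity, load and sign rows.*

(b) *It is also obtained from $\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$ by adding the parallelogram inequalities that pair the capacity row of $S$ with the load row of $T$, for disjoint $S,T\subseteq N$ and cells in $\mathbb Z^2_+$.*

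**Proof.** All the inequalities are valid. Let $cx\le\pi(y)$ be valid for $X_{LC}$, and let $(\bar x,\bar y)$ satisfy one of the two descriptions. By Lemma 2, it suffices to show that $(v(\bar x),\bar y)\in\operatorname{conv}(W^{M_c})$ for $G=\mathbb Z^2_+$.

In case (a), the linear constraints and (8) place this point in the hull of each single row over $\mathbb Z^2$. Apply Theorem 3 with $G=\mathbb Z^2$ to $M_c$ and the two sign rows. In the resulting convex combination, the sign rows force every $y$ with positive weight to be nonnegative.

In case (b), membership in $\operatorname{conv}(X_C)$ and $\operatorname{conv}(X_L)$ places the point in the hull of each single row of $M_c$ over $\mathbb Z^2_+$. The only pairs in $M_c$ with parallelogram inequalities consist of a capacity row and a load row, and their sets are disjoint. Apply Theorem 3 with $G=\mathbb Z^2_+$. $\square$

The inequalities added in (b) cannot be omitted in general.

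**Proposition 1.** *Consider an inequality of Theorem 4(b) with $S\cup T=N$, and suppose that $U(y)>0$ and $L(y)<a(N)$ for all $y\in\Pi$. It defines a facet of $\operatorname{conv}(X_{LC})$ and is not valid for $\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$.*

**Proof.** Apply Lemma 2(a) with $c_i=1$ on $S$ and $c_i=-1$ on $T$. The points $(x^y,y)$, $y\in\Pi$, lie on the face. Their images under $(x,y)\mapsto(x(S),x(T),y)$ are affinely independent.

At some $y'\in\Pi$ the right-hand side of (6) is positive, so $0<x^{y'}(S)<a(S)$. At some $y''\in\Pi$ that of (7) is positive, so $0<x^{y''}(T)<a(T)$. Redistributing flow within $S$ at $y'$ and within $T$ at $y''$ gives $n-2$ further independent directions. Hence the face has dimension $n+1$.

Since $u$ and $\ell$ are not parallel, $L(y)<U(y)$ for some $y\in\Pi$. At this $y$ several values of $x(N)$ are feasible, whereas equality in (5) fixes $x(S)$ and $x(T)$. So $\operatorname{conv}(X_{LC})$ is full-dimensional and the face is a facet.

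If the inequality were valid for the intersection of the polyhedra $\operatorname{conv}(X_C)$ and $\operatorname{conv}(X_L)$, it would define a facet of that intersection and so be valid for one of them. But setting the flows in $T$ to zero at $y''$ gives a violating point of $X_C$. Raising the flows in $S$ to their bounds at $y'$ gives a violating point of $X_L$. $\square$

For example, take $a=(24,10)$, $u=(5,8)$, $\ell=(5,7)$ and $u_0=\ell_0=0$. The cell $\{(3,1),(5,0),(0,3),(2,2)\}$, with $S=\{1\}$ and $T=\{2\}$, gives the facet

$$x_1-x_2\le18+y_1+2y_2.$$

It has two distinct nonzero coefficients on $x$, so Corollary 2 is sharp for $k=2$.

To separate a given point, only $O(n^2)$ pairs of rows need to be examined.

**Proposition 2.** *Let $(\bar x,\bar y)\notin\operatorname{conv}(X_{LC})$ satisfy the linear relaxation of (1)–(3), with $\bar x_1/a_1\ge\dots\ge\bar x_n/a_n$. Then it violates an inequality of Theorem 4(a) in which every set $S$ is an initial segment and every set $T$ is a final segment of $N$, possibly empty.*

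**Proof.** Suppose not. As in the proof of Theorem 4(a), there is a convex combination $\bar y=\sum_y\mu_yy$ over $\mathbb Z^2_+$ with $v_t(\bar x)\ge\sum_y\mu_yf_t(y)$ for the rows of all these segments.

Let $\psi$ interpolate linearly the points $(a(S),a(S)-\bar x(S))$ of the initial segments. The function $b\mapsto\sum_y\mu_y(b-U(y))^+$ is convex, so it is at most $\psi$ on $[0,a(N)]$. The greedy solution of the continuous knapsack problem gives $a(S)-\bar x(S)\ge\psi(a(S))$ for every $S\subseteq N$. Hence $v_t(\bar x)\ge\sum_y\mu_yf_t(y)$ for all capacity rows.

The same argument, with the points $(a(T),\bar x(T))$ and the function $b\mapsto\sum_y\mu_y(L(y)-a(N)+b)^+$, covers all load rows. By Lemma 2, $(\bar x,\bar y)$ satisfies every valid inequality, a contradiction. $\square$

Finally, consider the two-facility set of [6], with fractional values allowed for $a$, $u_0$ and $\ell_0$. Here the added inequalities have a closed form. Put $\beta_S=a(S)-u_0$ and $\beta'_T=a(N\setminus T)-\ell_0$, so that $\beta_S\le\beta'_T$ for disjoint $S$ and $T$.

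**Corollary 3.** *Suppose that $u_1=\ell_1=1$ and that $u_2$ and $\ell_2$ are integers. Then $\operatorname{conv}(X_{LC})$ is obtained from $\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$ by adding*

$$\frac{a(S)-x(S)}{\beta_S-\eta}+\frac{x(T)}{\eta+1-\beta'_T}+y_2\ge1 \tag{10}$$

*for all disjoint $S,T\subseteq N$ and integers $\eta$ with $\eta<\beta_S\le\beta'_T<\eta+1$.*

**Proof.** Inequality (10) is clear when $y_2\ge1$. When $y_2=0$, it follows from (6) if $y_1\le\eta$ and from (7) if $y_1\ge\eta+1$.

Consider an inequality of Theorem 4(b). Label its cell so that $up>0$, $uq>0$ and $\ell p>0>\ell q$. Then $uq+|\ell q|=(u_2-\ell_2)q_2$ is positive, so $u_2>\ell_2$ and $q_2\ge1$. By (9),

$$u_2-\ell_2=(up)|\ell q|+(uq)(\ell p)\ge|\ell q|+uq=(u_2-\ell_2)q_2.$$

Hence $q_2=1$ and $up=\ell p=1$, that is, $p=(1,0)$.

On the cell, $U$ is smallest at $z$ and $L$ is largest at $z+p$. Neither right-hand side of (6) and (7) vanishes on the whole cell, so

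$$z_1+u_2z_2<\beta_S\le\beta'_T<z_1+1+\ell_2z_2.$$

This forces $z_2=0$. With $\eta=z_1$, the right-hand side of (6) is $\beta_S-\eta$ at $z$ and zero on the rest of the cell. That of (7) is $\eta+1-\beta'_T$ at $z+p$ and zero on the rest. So (10) holds with equality at the four points that determine (5), and the two inequalities coincide. $\square$

With integer data there is no inequality (10), and we recover (4) in the setting of [6].

One fractional demand is enough to destroy (4). Take $n=1$, $a_1=5/2$, $u=(1,3)$, $\ell=(1,1)$ and $u_0=\ell_0=0$, and consider $x_1=5/2$, $y=(3/2,1/2)$. This point lies in $\operatorname{conv}(X_C)$, using $y=(3,0)$ and $y=(0,1)$. It lies in $\operatorname{conv}(X_L)$, using $y=(2,0)$ and $y=(1,1)$. But it violates (10) for $S=N$ and $T=\emptyset$, which reads $2(5/2-x_1)+y_2\ge1$. Setting additional facility variables to zero defines a face of each hull, so (4) can fail for every $k\ge2$.

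## 4. Conclusion

Two questions remain. Proposition 2 reduces separation for two facility types to $O(n^2)$ pairs of rows, but we have not given a polynomial time combinatorial rule for choosing the cell of a pair. For three facility types, Theorem 1 and Lemma 2 show that five rows at a time suffice, and we do not know an explicit description of the resulting inequalities.
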